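# How well can Riemannian geometry reproduce Finslerian latent distances?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process with $D$ outputs assigns an expected length to every latent curve. Pouplin, Eklund, Ek and Hauberg showed that these lengths come from a Finsler metric, and that the expected Riemannian metric reproduces them within $O(1/D)$. We determine how much better any other Riemannian geometry can do.

For norms, we find the best approximation exactly, for every $D$. Its worst-case relative error is $1/(32D)+O(D^{-2})$.

For distances, we allow arbitrary Riemannian manifolds with a fixed, sufficiently large number of extra coordinates. With Ricci curvature at least $-K$, and curvature bounded above by $\kappa$, the optimal error has order
$$D^{-1}K^{-1/2}+D^{-3/2}\kappa^{-1/2}.$$
The rate $1/D$ can therefore be beaten, but only with unbounded negative curvature. On the latent space itself, either curvature bound alone makes $1/D$ optimal.

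## 1 Introduction

A latent variable model describes data through a map $f:\mathbb R^q\to\mathbb R^D$. When $f$ is a Gaussian process, as in the GP-LVM (Lawrence, 2003), its Jacobian $J$ is random, and latent lengths have to be averaged. Tosi et al. (2014) use the Riemannian metric $R=\mathbb E[J^\top J]$. Pouplin et al. (2023) use the norm $F(v)=\mathbb E|Jv|$, which gives expected lengths exactly but is Finslerian. They prove that the relative gap between the two is $O(1/D)$, in answer to the question of how well a Riemannian metric can approximate $F$.

That bound concerns a single candidate, and another metric might be closer. Moreover, a user who only needs distances does not need the norms to be close at all: rapidly oscillating Riemannian metrics can approximate reversible Finsler distances arbitrarily well (Braides et al., 2002). A lower bound for distances must therefore involve the regularity of the approximation. We measure regularity by curvature, which does not depend on the latent coordinates.

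**In this paper**, we optimise over the Riemannian approximation and obtain three results.

1. The inner product closest to $F$ has a closed form. Its relative error is $a^2/(32D)+O(D^{-2})$, where $a\in[0,1)$ measures how the relative uncertainty of $Jv$ varies with the direction $v$.
2. Every model of bounded dimension with Ricci curvature at least $-K$, $K\ge1$, has error at least $c/(D\sqrt K)$. Every model with curvature bounded above by $\kappa$ has error at least $c/(D^{3/2}\sqrt\kappa)$.
3. One explicit family of models, with $q(q+1)/2$ extra coordinates, attains both bounds at once.

**We conclude** that the expected metric has the optimal order among geometries of bounded curvature and dimension, and we identify the curvature needed for each improvement on it.

### 1.1 Outline of the paper

Section 2 defines the models and their error. Section 3 states the results and explains their proofs. Section 4 works out a GP-LVM example. Appendix A lists the standard facts we use, and Appendix B contains the full proofs.

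### 1.2 Related works

**Expected lengths on random manifolds.** Eklund & Hauberg (2019) expand the expected length to order $1/D$. Pouplin et al. (2023) give a closed form for $F$ and bound its lengths, energies and volumes against those of $R$. Neither paper optimises over the Riemannian metric.

**Gaussian zonoids.** For $D=1$, the norm $F$ is the support function of a Gaussian zonoid. Mathis (2022) compares these bodies with explicit ellipsoids, and Ryabogin & Zvavitch (2026) study the Banach–Mazur distance of a limiting one. Proposition 3.1 treats every $D$ and every mean and covariance.

**Finsler metrics as Riemannian limits.** The almost splitting theorem of Cheeger & Colding (1996) implies that a non-Riemannian Finsler manifold is not a limit of manifolds with bounded dimension and a common lower Ricci bound. Here the Finsler metric is itself within $O(1/D)$ of a Riemannian one, so a quantitative obstruction is needed. Ours is linear in that defect and sharp in $K$, and we know of no earlier such estimate. Its proof is a quantitative div–curl argument in the spirit of Murat (1978). Like Cheeger and Colding, we control gradients through a one-sided Laplacian bound.

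Our $D^{-3/2}$ lower bound quantifies the classical fact that a normed space with an upper curvature bound is Euclidean (Bridson & Haefliger, 1999). Our construction borrows from homogenisation the idea of giving each direction its own fast route, and places those routes in extra coordinates.

## 2 Riemannian models of random manifolds

### 2.1 The expected norm

Let $q\ge2$ and $f=D^{-1/2}(f_1,\dots,f_D)$, where the $f_i$ are independent Gaussian processes on $\mathbb R^q$ with a common kernel. The normalisation keeps distances of order one. Write $\nabla f_i(z)\sim\mathcal N(\nabla\mu_i(z),\Sigma_z)$ with $\Sigma_z$ positive definite, and set
$$M=\frac1D\sum_i\nabla\mu_i\nabla\mu_i^\top,\qquad R=M+\Sigma,\qquad F(z,v)=\mathbb E|J_zv|,\qquad \varepsilon=\frac1D .$$
The distance $d_F(z,z')$ is the smallest expected length of a curve from $z$ to $z'$.

**Definition 2.1.** The **uncertainty ratio** is $t(z,v)=v^\top\Sigma_zv/v^\top R_zv\in(0,1]$. Its extreme values over $v\neq0$ are $t_\pm(z)$, and the **anisotropy** is $a_z=t_+(z)-t_-(z)$.

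Let $\mathbf n$ be standard normal in $\mathbb R^D$. Rotation invariance gives
$$F(z,v)^2=\|v\|_R^2\,\psi_D(t(z,v)),\qquad \psi_D(t)=\Big(\mathbb E\big|\sqrt{1-t}\,e_1+\sqrt{t/D}\,\mathbf n\big|\Big)^2. \tag{1}$$
In particular, $F$ is Riemannian wherever $a_z=0$.

**Proposition 2.2.** *For every $D$, the function $\psi_D$ is smooth and convex on $(0,1]$. For $D\ge24$,*
$$\psi_D=1-\varepsilon\varphi_D,\qquad \varphi_D(t)=t-t^2/2+O(\varepsilon)\quad\text{in }C^4[0,1].$$

**Proof.** Convexity reduces to a Turán inequality for the Kummer function, and the expansion follows from a Laplace transform. See Section B.1. Without control of the derivatives, the expansion is due to Eklund & Hauberg (2019). ∎

Our results on distances use the following assumption.

**Assumption 2.3.** The fields $M$ and $\Sigma$ are smooth, with derivatives of orders $0$ to $4$ bounded by $A$. Moreover, $\Sigma\ge A^{-1}I$ everywhere, and $a_{z_0}\ge A^{-1}$ at some point $z_0$.

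The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $q$ and $A$. They may change from line to line.

### 2.2 Models and their curvature

**Definition 2.4.** A **Riemannian model** is a complete connected Riemannian manifold $X$, whose boundary is empty or strictly convex, together with maps $\iota:\mathbb R^q\to X$ and $\pi:X\to\mathbb R^q$ such that $\pi\circ\iota=\mathrm{id}$. These maps need not be continuous. The **error** of the model is the least $\delta$ such that, for all $z,z'\in\mathbb R^q$ and $x,x'\in X$,
$$|d_X(\iota z,\iota z')-d_F(z,z')|\le\delta\,\big(1+d_F(z,z')\big), \tag{E1}$$
$$|d_X(x,x')^2-d_F(\pi x,\pi x')^2|\le\delta\,\big(1+d_F(\pi x,\pi x')^2\big). \tag{E2}$$

Condition (E1) compares distances. Condition (E2) compares minimal curve energies, for all values of the extra coordinates.

A **latent metric** is a model with $X=(\mathbb R^q,g)$ and $\iota=\pi=\mathrm{id}$. For a latent metric, (E1) with $\delta\le1$ implies (E2) with $6\delta$. The expected metric $R$ is a latent metric with error $O(1/D)$.

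**Definition 2.5.** A model has **curvature bounded above by $\kappa$** if its sectional curvatures are at most $\kappa$, and points at distance less than $\kappa^{-1/2}$ are joined by a unique shortest path.

## 3 Comparison with arbitrary Riemannian geometries

### 3.1 Optimal bounds on norms

**Proposition 3.1.** *Fix $D\ge1$ and a point $z$ with $a_z>0$. Let $\ell$ be the affine function that agrees with $\psi_D$ at $t_-$ and $t_+$, and let $\beta=\max_{[t_-,t_+]}\sqrt{\ell/\psi_D}$. Then*
$$\min_{Q\succ0}\ \max_{v\ne0}\left|\frac{\|v\|_Q}{F(z,v)}-1\right|=\frac{\beta-1}{\beta+1}=\frac{a_z^2}{32D}+O(D^{-2}),$$
*with an absolute implied constant. The minimum is attained by*
$$Q=\frac{4}{(1+\beta)^2}\big(\ell(0)M_z+\ell(1)\Sigma_z\big).$$

**Proof.** The quadratic form $\ell(0)M+\ell(1)\Sigma$ takes the value $\|v\|_R^2\,\ell(t(z,v))$ at $v$. By convexity and the definition of $\beta$, this lies between $F^2$ and $\beta^2F^2$. Rescaling gives the stated error.

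Conversely, let $Q$ have error $e<1$. Take $R$-orthonormal generalised eigenvectors $e_\pm$ of $\Sigma$ with eigenvalues $t_\pm$. For $s\in[0,1]$, the two vectors $\sqrt s\,e_+\pm\sqrt{1-s}\,e_-$ have the same ratio $t=st_++(1-s)t_-$. Averaging $Q$ over them gives
$$(1+e)^2\psi_D(t)\ \ge\ s\|e_+\|_Q^2+(1-s)\|e_-\|_Q^2\ \ge\ (1-e)^2\ell(t).$$
Hence $(1+e)/(1-e)\ge\beta$.

Finally, $\psi_D''=\varepsilon+O(\varepsilon^2)$, so $\max(\ell-\psi_D)=\varepsilon a_z^2/8+O(\varepsilon^2)$. Thus $\beta=1+\varepsilon a_z^2/16+O(\varepsilon^2)$. ∎

### 3.2 Lower bounds on distances

**Proposition 3.2.** *Under Assumption 2.3, let $D\ge C$, $K\ge0$ and $\kappa\ge1$. Consider a model with error $\delta$.*

1. *If $\dim X\le N$ and $\mathrm{Ric}\ge-K$, then $\displaystyle\delta\ge\frac{c}{D\,(N+\sqrt{NK})}$.*
2. *If it is a latent metric with curvature bounded above by $\kappa$, then $\displaystyle\delta\ge\frac{c}{D\sqrt\kappa}$.*
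3. *If it has any dimension and curvature bounded above by $\kappa$, then $\displaystyle\delta\ge\frac{c}{D^{3/2}\sqrt\kappa}$.*

**Proof.** The full proof is in Sections B.2–B.5. Part 3 tests a small square against the parallelogram law. That test only works at scales where curvature effects are below $1/D$, and so it loses a factor $\sqrt D$.

To avoid this loss in parts 1 and 2, we use the Finsler distances $u_k$ from a few landmarks. We find weights with
$$\sum_k\alpha_k\,du_k\otimes du_k=0,\qquad \sum_k\alpha_k\ge c/D.$$
Riemannian distance functions cannot satisfy both relations, since the trace of the first would give $\sum\alpha_k=0$. After integration, a one-sided bound on their Laplacians makes this contradiction stable, with an error linear in $\delta$. ∎

### 3.3 A matching construction

**Proposition 3.3.** *Under Assumption 2.3, let $D\ge C$. For every $\lambda\ge1$ there is a model of dimension $q(q+3)/2$ such that:*

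1. *its error is at most $C/(D\lambda)$;*
2. *its sectional curvatures are at least $-C\lambda^2$;*
3. *its curvature is bounded above by $C(1+\lambda^2/D)$.*

*Moreover, the projection of any curve in $X$ has expected length at most the length of that curve.*

**Proof.** A Legendre transform writes $F^2$ exactly as a minimum of quadratic forms $g_Y$ that depend convexly on a matrix $Y$. We add $Y$ as a coordinate and make it cheap to change. Convexity makes the largest term of the curvature tensor nonpositive. See Section B.6. ∎

Projecting a shortest path between $\iota z$ and $\iota z'$ therefore gives a latent curve whose expected length is optimal up to the error in (E1).

### 3.4 Optimal rates in high dimensions

Let $\mathcal E(N,K,\kappa)$ be the infimum of the error over models of dimension at most $N$, with $\mathrm{Ric}\ge-K$ and curvature bounded above by $\kappa$. Setting $K$ or $\kappa$ to $\infty$ removes that constraint.

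**Corollary 3.4.** *Under Assumption 2.3, for $N\ge q(q+3)/2$ and $D,K,\kappa\ge C$,*
$$\frac cN\left(\frac1{D\sqrt K}+\frac1{D^{3/2}\sqrt\kappa}\right)\ \le\ \mathcal E(N,K,\kappa)\ \le\ C\left(\frac1{D\sqrt K}+\frac1{D^{3/2}\sqrt\kappa}\right).$$

**Proof.** Parts 1 and 3 of Proposition 3.2 give the lower bound. For the upper bound, take $\lambda^2=c\min(K,D\kappa)$ in Proposition 3.3. If both constraints are absent, let $\lambda\to\infty$. ∎

For fixed large $K$, $\kappa$ and $N$, the optimal orders are as follows. The expected metric attains every entry $1/D$.

| Constraint | Latent metrics | With extra coordinates |
|---|---|---|
| Ricci curvature at least $-K$ | $1/D$ | $1/D$ |
| Curvature bounded above by $\kappa$ | $1/D$ | $1/D^{3/2}$ |

## 4 An example with a GP-LVM

Take the kernel $e^{-|z-z'|^2/2}$ and one noiseless observation $y\in\mathbb R^D$ at the origin, with $|y|^2=\sigma D$ for a fixed $\sigma>0$. The posterior has
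$$M_z=\sigma e^{-|z|^2}zz^\top,\qquad \Sigma_z=I-e^{-|z|^2}zz^\top\ge(1-e^{-1})I .$$
On $|z|=1$ we have $t_+=1$ and $a_z=\sigma/(\sigma+e-1)$. Assumption 2.3 thus holds uniformly in $D$, and all the lower bounds already apply to this posterior.

At these points, the expected metric has maximal relative norm error $1/(4D)+O(D^{-2})$. The metric of Proposition 3.1 improves the leading constant by a factor $8/a_z^2$. Since $a_z\to1$ as $\sigma\to\infty$, the worst-case constant $1/32$ is sharp among GP-LVM posteriors.

## 5 Discussion

The rate found by Pouplin et al. is not a consequence of choosing the expected metric. A better metric tensor improves the constant, but a better order requires a geometry that becomes irregular as $D$ grows. In fixed dimension, reducing the error to $1/(D\lambda)$ costs negative curvature of order $\lambda^2$. With extra coordinates, it costs no additional positive curvature, up to constants, until $\lambda$ reaches $\sqrt D$.

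Three questions remain open. We have not determined the optimal dependence on $N$. For latent metrics, our bounds are sharp in $D$ at fixed curvature, but we have no matching construction as the curvature grows. Finally, the Ricci bound uses (E2), and we do not know whether (E1) alone implies it when there are extra coordinates.

### Notations

| Symbol | Meaning |
|---|---|
| $R=M+\Sigma$ | Expected metric tensor |
| $F$, $d_F$ | Expected norm and its distance |
| $t$, $a_z$ | Uncertainty ratio and anisotropy |
| $\psi_D=1-\varepsilon\varphi_D$ | Profile of $F^2$, with $\varepsilon=1/D$ |
| $(X,\iota,\pi)$, $\delta$ | Riemannian model and its error |

## A A primer on the geometry used

### A.1 Finsler distances

By (1), Proposition 2.2 and Assumption 2.3, the difference $F-\|\cdot\|_R$ is $O(\varepsilon)$ in $C^4$ on $\{1/2\le|v|\le2\}$. For large $D$, the metric $F$ is therefore complete and uniformly strongly convex. We use two standard consequences (Bao et al., 2000).

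**(F1)** Any two points are joined by a minimising geodesic of constant speed, and $|\ddot\gamma|\le C|\dot\gamma|^2$ along it.

**(F2)** For $0<|z-p|<c$, the function $u=d_F(p,\cdot)$ is smooth at $z$, with Hessian $O(1/|z-p|)$. Its differential is $\partial_vF(z,v)$, where $v$ is the final velocity of the minimising geodesic from $p$.

To see that (F2) is uniform, rescale by $|z-p|$. The geodesic equation becomes a $C^1$-small perturbation of $\ddot\gamma=0$, and the inverse function theorem applies.

### A.2 Riemannian comparison

Shortest paths in a model are geodesics, because its boundary is strictly convex. The usual comparison theorems therefore apply along them (Petersen, 2016).

**(R1) Laplacian comparison.** Suppose $\dim X\le N$ and $\mathrm{Ric}\ge-K$, and let $r=d_X(p,\cdot)$. Every compactly supported Lipschitz function $\phi\ge0$ with $\phi(p)=0$ satisfies
$$-\int\langle\nabla\phi,\nabla r\rangle\le\int\phi\Big(\frac{N-1}{r}+\sqrt{NK}\Big).$$
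The function $\phi$ need not vanish on $\partial X$. Indeed, when we integrate by parts along each minimising ray from $p$, the term at its far end has the favourable sign.

**(R2) Rauch comparison.** Suppose the curvature is bounded above by $\kappa$. Then $\log_p$ is smooth on $B(p,\kappa^{-1/2})$, and it is $(1+C\kappa r^2)$-Lipschitz on $B(p,r)$ for $r\le\kappa^{-1/2}/3$. Along radial geodesics in the first ball, Jacobi fields vanishing at $p$ have nondecreasing length. In particular, $\Delta d_X(p,\cdot)\ge0$ there, away from $p$.

## B Proofs

### B.1 The profile of the expected norm

**Convexity.** Put $\nu=D/2$ and $x=\nu(1-t)/t$. The closed form of Pouplin et al. (2023), which is the mean of a noncentral chi variable, reads
$$\psi_D(t)=\frac t\nu\,m(x)^2,\qquad m(x)=\frac{\Gamma(\nu+\frac12)}{\Gamma(\nu)}\,{}_1F_1(-\tfrac12;\nu;-x).$$
This gives smoothness on $(0,1]$. Define
$$S_j=\Gamma(\nu+\tfrac12)\,e^{-x}\sum_{n\ge0}\frac{(\nu+\frac12)_n\,x^n}{n!}\cdot\frac1{\Gamma(\nu+j+n)}.$$
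Differentiating and applying Kummer's transformation gives $m=S_0$, $m'=S_1/2$ and $m''=-S_2/4$. Hence $(m^2)''=(S_1^2-S_0S_2)/2$.

For $x>0$, the sequence $(\nu+\frac12)_nx^n/n!$ is log-concave because $\nu+\frac12\ge1$. The sequence $1/\Gamma(\nu+n)$ is log-concave as well. Extend both by zero to $n<0$. Reflection and convolution preserve log-concavity, so $S_1^2\ge S_0S_2$. Inequalities of this kind appear in Kalmykov & Karp (2013).

Thus $m^2$ is convex. So is $\psi_D$, which is a restriction of its perspective function to a line.

**Expansion.** Use $\sqrt x=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-sx})s^{-3/2}\,ds$ and the Laplace transform of a noncentral chi-square variable. With $u=2st\varepsilon$,
$$\sqrt{\psi_D(t)}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-s\theta})s^{-3/2}\,ds,\qquad \theta=t\,\frac{\log(1+u)}u+\frac{1-t}{1+u}.$$
Regard $\varepsilon$ as a continuous variable in $[0,1/24]$. Bernoulli's inequality and $u\le st/12$ give
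$$e^{s\theta}\ge\Big(1+\frac{st}{12}\Big)^{12}\Big(1+\frac{s(1-t)/12}{1+st/12}\Big)^{12}=\Big(1+\frac s{12}\Big)^{12}.$$
A derivative of $\theta$ of order $j$ in $(t,\varepsilon)$ is $O((1+s)^j)$. For $1\le j\le6$, a derivative of $e^{-s\theta}$ of order $j$ is therefore $O(s(1+s)^{2j-13})$, which is integrable against $s^{-3/2}\,ds$. So the integral is $C^6$ on $[0,1]\times[0,1/24]$.

At $\varepsilon=0$ we have $\theta=1$ and $\partial_\varepsilon\theta=-st(2-t)$. There the integral equals $1$, and its $\varepsilon$-derivative equals $-t(2-t)/4$. Squaring and applying Taylor's theorem proves Proposition 2.2. ∎

### B.2 Landmarks and a stable trace identity

Choose affine coordinates with $z_0=0$, $R_0=I$, and $\Sigma_0$ diagonal with first entries $t_+,t_-$. Write $a=t_+-t_-$ and $\bar t=(t_++t_-)/2$.

Let $n=q(q+1)/2$. Put $w_i=e_i$ for $1\le i\le q$, let $w_{q+1},\dots,w_n$ list the vectors $(e_i+e_j)/\sqrt2$ with $i<j$, and put $w_0=(e_1-e_2)/\sqrt2$. The matrices $w_kw_k^\top$ with $k\ge1$ form a basis of the symmetric matrices. With $\bar w=(e_1+e_2)/\sqrt2$,
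$$w_0w_0^\top+\bar w\bar w^\top-e_1e_1^\top-e_2e_2^\top=0. \tag{2}$$

Fix a sufficiently small $\eta=\eta(q,A)$, and take $D$ large enough that $\varepsilon\le\eta$. Whenever $\eta$ appears inside $O(\cdot)$, the implied constant is independent of $\eta$. For $0<\rho\le\eta$, define
$$z_k=-\rho w_k,\qquad u_k=d_F(z_k,\cdot),\qquad \xi_k=du_k,\qquad \Omega=\{|z|<\eta\rho\}.$$

**Lemma B.1.** *There are functions $\alpha_0,\dots,\alpha_n$ on $\Omega$, bounded by $C$ and $C/\rho$-Lipschitz, such that*
$$\sum_k\alpha_k\,\xi_k\xi_k^\top=0,\qquad \sum_k\alpha_k\ge c\varepsilon .$$

**Proof.** Let $v_k(z)$ be the final direction of the minimising geodesic from $z_k$ to $z$, normalised in $R_z$. By (F1) and (F2), both $v_k$ and $\xi_k$ equal $w_k+O(\eta)$, and $\xi_k$ is $C/\rho$-Lipschitz. The first relation therefore has a unique solution with $\alpha_0=1$. This solution has the stated bounds, and it lies within $O(\eta)$ of the coefficients in (2).

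Write $F=h\|v\|_R$, where $h=\sqrt{\psi_D(t)}$. At an $R$-unit vector, $\partial_vF=hRv+\partial_vh$. Here $\partial_vh=O(\varepsilon)$, and $v\cdot\partial_vh=0$ by homogeneity. Hence
$$\xi_k^\top R^{-1}\xi_k=1-\varepsilon\varphi_D(t(z,v_k))+O(\varepsilon^2).$$
Multiply by $\alpha_k$ and sum. The left side vanishes, so
$$\sum_k\alpha_k=\varepsilon\big(2\varphi_D(\bar t)-\varphi_D(t_+)-\varphi_D(t_-)+O(\eta)\big)=\varepsilon\big(a^2/4+O(\eta)\big).$$
Since $a\ge A^{-1}$, this is at least $c\varepsilon$. ∎

**Lemma B.2.** *Let $B$ be a relatively open subset of a model, and let $H\ge1/\rho$. Let $r_0,\dots,r_n$ be Lipschitz functions on $B$ with $|\nabla r_k|=1$ almost everywhere. Assume:*

- **(a)** *For every $x\in B$, some $z$ with $|z|\le\eta\rho/2$ satisfies $|r_k(x)-u_k(z)|\le\delta'$ for all $k$.*
- **(b)** *For one choice of sign, the functionals $L_k(\phi)=\int\big(H\phi\pm\langle\nabla\phi,\nabla r_k\rangle\big)$ are nonnegative on Lipschitz functions $\phi\ge0$ with compact support in $B$.*
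- **(c)** *Some nonzero Lipschitz function $\chi\ge0$ with compact support in $B$ satisfies $\int|\nabla\chi|\le H\int\chi$.*

*Then $\delta'\ge c\varepsilon/H$.*

**Proof.** We may assume $\delta'\le c\rho$, since otherwise the conclusion is immediate.

*Step 1: coordinates.* The map $U=(u_1,\dots,u_q)$ has derivative $I+O(\eta)$ on $\Omega$. It is therefore a bi-Lipschitz chart, and its image contains the ball of radius $\eta\rho/4$ about $U(z)$ whenever $|z|\le\eta\rho/2$. By (a), we can define on $B$
$$\zeta=U^{-1}(r_1,\dots,r_q),\qquad s_k=u_k\circ\zeta,\qquad \sigma_k=r_k-s_k.$$
These satisfy $|\nabla\zeta|\le C$ and $|\sigma_k|\le C\delta'$.

The chain rule gives $|\nabla s_k|^2=\xi_k(\zeta)^\top\Gamma\,\xi_k(\zeta)$, where the matrix $\Gamma^{ij}=\langle\nabla\zeta^i,\nabla\zeta^j\rangle$ does not depend on $k$. Lemma B.1 then gives $\sum_k\alpha_k(\zeta)|\nabla s_k|^2=0$. Since $|\nabla r_k|=1$,
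$$c\varepsilon\int\chi\ \le\ \sum_k\int\chi\,\alpha_k(\zeta)\big(|\nabla r_k|^2-|\nabla s_k|^2\big)=\sum_k\int\chi\,\alpha_k(\zeta)\,\langle\nabla\sigma_k,\nabla r_k+\nabla s_k\rangle. \tag{3}$$
We also have $s_k=(u_k\circ U^{-1})(r_1,\dots,r_q)$, and $u_k\circ U^{-1}$ has gradient $O(1)$ and Hessian $O(1/\rho)$. So the right side of (3) is a sum of at most $C$ terms of the form
$$\int\chi\,b\,\langle\nabla\sigma_k,\nabla r_j\rangle,\qquad |b|\le C,\quad|\nabla b|\le CH. \tag{4}$$

*Step 2: a two-sided estimate.* Let $\phi$ be Lipschitz with $|\phi|\le\chi$. Applying (b) to $\chi\pm\phi$, and then using (c), gives $|L_j(\phi)|\le L_j(\chi)\le2H\int\chi$. Hence
$$\Big|\int\langle\nabla\phi,\nabla r_j\rangle\Big|\le3H\int\chi. \tag{5}$$

*Step 3: conclusion.* The term (4) equals
$$\int\langle\nabla(\chi b\sigma_k),\nabla r_j\rangle-\int\sigma_k\langle\nabla(\chi b),\nabla r_j\rangle .$$
Since $|\chi b\sigma_k|\le C\delta'\chi$, the first integral is $O(\delta'H)\int\chi$ by (5). The second has the same bound by (c). Thus (3) gives $c\varepsilon\le C\delta'H$. ∎

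### B.3 Ricci curvature bounded below

We prove part 1 of Proposition 3.2. We may assume that $\delta$ is below a small constant. Take $\rho=\eta$, and put
$$r_k=d_X(\iota z_k,\cdot),\qquad r=d_X(\iota0,\cdot),\qquad B=\{r<2s\},$$
where $s$ is a small constant.

For $x\in B$, condition (E2) gives $(1-\delta)\,d_F(0,\pi x)^2\le4s^2+\delta$. Hence $|\pi x|\le\eta\rho/2$, and so $u_k(\pi x)\ge c$. Applying (E2) again gives $|r_k(x)-u_k(\pi x)|\le C\delta$. This is (a), with $\delta'=C\delta$.

It follows that $r_k\ge c$ on $B$. So (R1) gives (b) with $H=C(N+\sqrt{NK})$.

For (c), take $\chi=(s^2-r^2)_+$. Applying (R1) to $\phi=r\chi$ gives
$$2\int_{\{r<s\}}r^2\le(N+s\sqrt{NK})\int\chi .$$
Therefore
$$s^2\,\mathrm{vol}\{r<s\}=\int\chi+\int_{\{r<s\}}r^2\le C(N+\sqrt{NK})\int\chi.$$
Since $|\nabla\chi|\le2s$, condition (c) holds after enlarging the constant in $H$. Lemma B.2 now gives the result. ∎

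### B.4 Latent metrics with curvature bounded above

We prove part 2. Take $\rho=\eta\kappa^{-1/2}$ and $s=\eta\rho/8$. We may assume $\delta\le\eta s$. By (E1), the $g$-ball of radius $\rho$ about $0$ lies in $\{|z|\le2\rho\}$, and on the latter set
$$d_g(z,z')=(1+O(\eta))|z-z'|+O(\eta s). \tag{6}$$

Let $B=\{|z|<4s\}$ and $r_k=d_g(z_k,\cdot)$. Condition (a) holds with $\delta'=2\delta$. On $B$ we have $0<r_k<\kappa^{-1/2}$, so $\Delta r_k\ge0$ by (R2). This gives (b).

Take $\chi=(2s-d_g(0,\cdot))_+$. It is $1$-Lipschitz for $g$, is supported in $\{|z|\le3s\}$, and is at least $s/2$ on $\{|z|\le s\}$. To obtain (c) with $H=C/\rho$, it suffices to show
$$\mathrm{vol}_g\{|z|\le3s\}\le C\,\mathrm{vol}_g\{|z|\le s\}. \tag{7}$$

Cover the larger set by at most $C$ Euclidean balls of radius $s/4$, with centres $|y|\le3s$. On each ball, set $p=2y$ and $\Theta(x)=\exp_p(2\log_px)$. By (R2), the map $\Theta$ is injective and does not decrease volume.

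The point $x$ is the $g$-midpoint of $p$ and $\Theta x$, and all three points lie where (6) holds. So $|p-x|$, $|\Theta x-x|$ and $|p-\Theta x|/2$ agree up to $O(\eta s)$. The parallelogram law gives $|p+\Theta x-2x|^2=O(\eta s^2)$. Thus
$$|\Theta x|\le2|x-y|+O(\sqrt\eta\,s)\le s.$$
Each covering ball therefore has volume at most $\mathrm{vol}_g\{|z|\le s\}$, which proves (7). Lemma B.2 gives $\delta\ge c\varepsilon\rho$. ∎

### B.5 Arbitrary models with curvature bounded above

We prove part 3. Make a quadratic change of coordinates near $0$ that removes the first derivatives of $R$ at $0$. Then $R=I+O(|z|^2)$ and $t(z,v)=t(0,v)+O(|z|)$. By (1), for small $r$ and $|z|,|z'|\le r$,
$$d_F(z,z')=F(0,z-z')\big(1+O(r^2+\varepsilon r)\big).$$

Take $r=c_1\sqrt{\varepsilon/\kappa}$ with $c_1$ small. We may assume $\delta\le r$. Let $x_1,\dots,x_4$ be the images under $\iota$ of $re_1,re_2,-re_1,-re_2$, and write $d_{ij}=d_X(x_i,x_j)$, with indices modulo $4$. By (E1),
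$$d_{13}^2+d_{24}^2-\sum_id_{i,i+1}^2=4r^2\big(\psi_D(t_+)+\psi_D(t_-)-2\psi_D(\bar t)\big)+O(r^4+\varepsilon r^3+\delta r). \tag{8}$$
The first term on the right is at least $c\varepsilon r^2$.

Let $p$ be the midpoint of $x_1$ and $x_3$, and put $v_i=\log_px_i$. Since $v_3=-v_1$,
$$\sum_i|v_i-v_{i+1}|^2=4|v_1|^2+2|v_2|^2+2|v_4|^2\ge d_{13}^2+d_{24}^2 .$$
By (R2), the left side of (8) is therefore at most $C\kappa r^4$. Hence
$$c\varepsilon r^2\le C(\kappa r^4+\varepsilon r^3+\delta r).$$
For small $c_1$, the first two terms on the right can be absorbed on the left. This leaves $\delta\ge c\varepsilon r$, as required. ∎

### B.6 The construction

We prove Proposition 3.3.

*Step 1: an exact envelope.* Let $\mathcal S$ be the space of symmetric $q\times q$ matrices, with the Frobenius inner product. Put
$$T_z=R^{-1/2}\Sigma R^{-1/2},\qquad P(z,v)=\frac{R^{1/2}vv^\top R^{1/2}}{\|v\|_R^2}.$$
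Then $|P(z,v)|=1$ and $t(z,v)=\langle T_z,P(z,v)\rangle\in[c,1]$. Extend $\varphi_D$ from $[c,1]$ to a smooth function on $\mathbb R$ with $C^4$ norm at most $C$. For $P,Y\in\mathcal S$, define
$$V(z,P)=\varphi_D(\langle T_z,P\rangle)+\Lambda(|P|^2-1),\qquad W(z,Y)=\max_{P\in\mathcal S}\big(\langle Y,P\rangle-V(z,P)\big).$$
Choose the constant $\Lambda$ so that $I\le\partial_P^2V\le CI$. Then $W$ is smooth and $cI\le\partial_Y^2W\le I$. On bounded sets of $Y$, its derivatives of orders $0$ to $2$ are bounded uniformly in $z$ and $D$.

Consider
$$g_{z,Y}(v,v)=\|v\|_R^2\Big(1+\varepsilon W(z,Y)-\varepsilon\langle Y,P(z,v)\rangle\Big).$$
This is a quadratic form in $v$, because $\|v\|_R^2\langle Y,P\rangle=v^\top R^{1/2}YR^{1/2}v$. Since $V(z,P(z,v))=\varphi_D(t(z,v))$, Fenchel's inequality gives
$$g_{z,Y}(v,v)\ge F(z,v)^2,\quad\text{with equality at }Y=Y_*(z,v):=\partial_PV(z,P(z,v)). \tag{9}$$

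Choose a constant $b>\sup|Y_*|$ so large that $\langle\partial_YW,Y\rangle>b$ whenever $|Y|=b$. This is possible by the uniform convexity of $W$. Define
$$X=\mathbb R^q\times\{|Y|\le b\},\qquad \bar g=g_{z,Y}+\varepsilon\lambda^{-2}|dY|^2,$$
with $\pi(z,Y)=z$ and $\iota z=(z,0)$. On $X$ we have $F^2\le g_{z,Y}\le(1+C\varepsilon)F^2$. Hence $X$ is complete, and $\pi$ does not increase lengths.

The second fundamental form of $\partial X$ has no mixed terms, and it is positive along the sphere $|Y|=b$. In a latent direction $v$, it is a positive multiple of $\langle\partial_YW-P(z,v),Y\rangle>0$. So the boundary is strictly convex.

*Step 2: the error.* Let $x,x'\in X$ and $d=d_F(\pi x,\pi x')$. We already know that $d_X(x,x')\ge d$.

Suppose $d>0$, and let $\gamma:[0,1]\to\mathbb R^q$ be a minimising geodesic between the projections. By (F1), the curve $Y_*(\gamma,\dot\gamma)$ has speed at most $Cd$. For $\tau\le1/2$, lift $\gamma$ by following this curve on $[\tau,1-\tau]$. On the two end intervals, interpolate linearly to the $Y$-coordinates of $x$ and $x'$. By (9), the energy of this lift is at most
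$$d^2+C\varepsilon\tau d^2+C\varepsilon\lambda^{-2}(\tau^{-1}+d^2).$$
Taking $\tau=\min\{1/2,\,1/(\lambda d)\}$ gives
$$0\le d_X(x,x')^2-d^2\le C\varepsilon\Big(\frac d\lambda+\frac{1+d^2}{\lambda^2}\Big). \tag{10}$$
For $d=0$, a straight segment in $Y$ gives the same bound. Thus (E2) holds with $\delta=C\varepsilon/\lambda$.

If $d\ge1/\lambda$, dividing (10) by $d_X+d\ge2d$ gives (E1). If $d<1/\lambda$, the lift with $Y=0$ has length at most $(1+C\varepsilon)d\le d+C\varepsilon/\lambda$, which again gives (E1).

*Step 3: the curvature.* Use the coordinates $(z,y)$ with $y=\sqrt\varepsilon\,Y/\lambda$, and put $L=1+\sqrt\varepsilon\,\lambda$. In these coordinates $X$ is a convex set, $cI\le\bar g\le CI$, and $|\partial\bar g|\le CL$. Second derivatives that involve $z$ are also $O(L)$. For constant vectors $\mathbf u_i=(v_i,h_i)$ we therefore have
$$\partial_{\mathbf u_1}\partial_{\mathbf u_2}\bar g(\mathbf u_3,\mathbf u_4)=\lambda^2\,\partial_Y^2W(h_1,h_2)\,R(v_3,v_4)+O\Big(L\prod_i|\mathbf u_i|\Big). \tag{11}$$

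For orthonormal $\mathbf u=(v,h)$ and $\mathbf u'=(v',h')$, the coordinate formula for sectional curvature is
$$\sec=\partial_{\mathbf u}\partial_{\mathbf u'}\bar g(\mathbf u,\mathbf u')-\tfrac12\partial_{\mathbf u}^2\bar g(\mathbf u',\mathbf u')-\tfrac12\partial_{\mathbf u'}^2\bar g(\mathbf u,\mathbf u)+O(|\partial\bar g|^2).$$
Substituting (11) gives
$$\sec=-\frac{\lambda^2}2\,\big\|h\otimes v'-h'\otimes v\big\|^2_{\partial_Y^2W\otimes R}+O(L^2).$$
Since $L\le2\lambda$, we obtain $-C\lambda^2\le\sec\le CL^2$.

*Step 4: uniqueness of short geodesics.* Suppose $x_0,x_1:[0,1]\to X$ are distinct shortest paths with the same endpoints, both of constant speed $d$. Set $w=x_1-x_0$, and let $E(\theta)$ be the energy of the curve $x_0+\theta w$. For $\theta\in[0,1]$, this curve stays in $X$ and has speed at most $Cd$. The leading term of (11) contributes nonnegatively to $E''$, so
$$E''(\theta)\ge\int_0^1\Big(c|\dot w|^2-CLd\,|w||\dot w|-CLd^2|w|^2\Big).$$
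Since $w$ vanishes at both ends, the Poincaré inequality makes this positive when $d\le c/L$. Then $E(1/2)<d^2$, contradicting minimality.

Hence $X$ has curvature bounded above by $CL^2\le C(1+\lambda^2/D)$. This completes the proof. ∎
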